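# Minimum Spanning Trees of Random Subgraphs in O(n) Expected Time after Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted graph on $n$ vertices is known in advance, and we must compute the minimum spanning forest of a random subgraph, in which vertices or edges survive independently with a constant probability. Goemans and Vondrák showed that a fixed set of $O(n\log n)$ edges contains this forest with high probability, and that this size is optimal. We ask whether the logarithm is a cost of the problem itself, or only of fixing the edges in advance.

We show that it can be removed. If all survival probabilities are bounded below by a positive constant, then after randomized polynomial preprocessing the forest can be computed in $O(n)$ expected time on a word RAM, however dense the graph is. The answer is always correct, and vertices and edges may both fail. We also show that, for edge failures with a fixed probability and a fixed number $r$ of rounds of probing, $\Theta(n\log^{(r)}n)$ probes are necessary and sufficient in the worst case. The upper bound on probes holds in every matroid of rank $n$.

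## 1 Introduction

Suppose that a minimum spanning tree (MST) has to be computed many times in the same network, each time for a different set of working nodes and links. An instance may have $\Theta(n^2)$ edges, while its solution has fewer than $n$. How much of this gap can be closed by studying the network beforehand?

Goemans and Vondrák [9] considered this problem for random instances. In their *vertex case* each vertex survives independently with probability $p$, and in their *edge case* each edge does. For constant $p$ they construct a *covering set* of $O(n\log n)$ edges, which contains the minimum spanning forest of the random subgraph with probability $1-O(n^{-c})$. An instance can then be solved in $O(n\log n)$ time, with a small probability of error. They also prove that covering sets may need $\Omega(n\log n)$ edges, for example when $p=1/2$.

This lower bound concerns sets of edges, and an algorithm is free to look at a spare edge only when it might be needed. In the edge case, Kruskal's algorithm has to probe only $O(n/p)$ edges in expectation, namely those joining two of its current components. The difficulty is to locate these edges without passing over the others. Our question is whether the whole computation can be done in $O(n)$ time.

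To be precise, let $G$ be a simple graph with $n$ vertices, $m$ edges and distinct edge weights. Fix a constant $p\in(0,1)$. Each vertex or edge $x$ is *active* independently, with a known rational probability $p_x\in[p,1]$. For a subgraph $H$ of $G$, the random subgraph $\tilde H$ consists of the active vertices of $H$ and the active edges of $H$ between them. We call these vertices and edges *present*. Both cases of [9] are included in this model. We write $MST(\cdot)$ for the minimum spanning forest. We work on a RAM with words of $\Theta(\log n)$ bits, where a *probe* tells in constant time whether a given element is active. Implicit constants may depend on $p$.

**Overview of results.** Our main result is Theorem 4.1. In randomized polynomial time we can build a data structure of size $O(m+n)$, from which $MST(\tilde G)$ is computed in $O(n)$ expected time. The output is correct for every subgraph. The time bound is optimal, since the output can have $\Omega(n)$ edges. The constants are large, and we make no claim when $p$ tends to zero.

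The algorithm rests on a simple observation. Suppose the light edges of a graph produce a single large component, which contains one of the first few neighbors of a typical vertex. Then the vertices of that component can ignore all heavier edges, and every other vertex can stop at its first edge into the component.

Most graphs do not behave in this way. We show, however, that every weighted graph can be decomposed into nested *cores* that do, together with small *blocks* of total size $O(n)$. The probabilistic ingredient is Theorem 2.1. It gives a unique large component under an expansion condition that is only needed up to size $\exp(O((\log\log n)^2))$, with no bound on the degrees. We cannot test this condition efficiently, but our proof finds a violation whenever one matters. After two levels of decomposition, the blocks are small enough for decision trees.

Our algorithm is adaptive, and in the edge case this is unavoidable. A covering set is a strategy that makes all its probes in one round. For fixed $p$ and $r$, we show that $r$ rounds require $\Theta(n\ln^{(r)}n)$ probes in the worst case, where $\ln^{(r)}$ is the $r$ times iterated logarithm (Theorems 5.1 and 6.1). So no bounded sequence of covering steps gives linear time.

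**Literature discussion.** To our knowledge, $O(n\log n)$ from [9] was the best query time known for general weighted graphs, in both cases. Sorkin, Steger and Zenklusen [17] settled the covering problem for a bounded number of adversarial vertex deletions. Work on stochastic sparsification, such as [3, 7], obtains sets of linear size for matchings and matroids, but preserves the optimal value only approximately. Diwan, Hellerstein, Khanna and Song [6] study how many probes are needed to identify an MST under random binary weights.

Some assumption on the subgraph appears to be needed. Under the online matrix-vector conjecture, polynomial preprocessing does not allow one to decide in time $O(n^{2-\varepsilon})$ whether an arbitrary vertex set induces even one edge [10].

We borrow several ideas. Skipping the edges of a giant component is familiar from connectivity algorithms for random graphs [12] and from practice [18]. Splitting a graph along small separators goes back to Mader [14]. The exploration in Lemma 2.1 is that of Benjamini and Schramm [4]. Merging large components with fresh randomness is the sprinkling method of Ajtai, Komlós and Szemerédi [1]; see [2] for uniqueness of the giant component in bounded-degree expanders. Our use of many layers and short connecting paths follows Censor-Hillel et al. [5], who treat highly connected graphs. Finally, reducing twice and then using precomputed tables or decision trees is a standard device, see [13, 15].

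## 2 The large component of a random subgraph

We will apply our construction both to the input graph and to its blocks. In this section and the next, $G$ therefore denotes a graph with $N\ge3$ vertices, where $N\le n$.

Let $p_0=p^2/9$, and define $\alpha>0$ by $e^{-2\alpha}=1-\frac p3(1-e^{-p_0/8})$. Fix an integer $C\ge 2/p_0$ such that $(2eC)^{1/C}\le e^{\alpha}$. These constants depend only on $p$. Set

$$R=\lceil 50\ln N\rceil,\qquad q=\frac{p}{3R},\qquad \rho=\lceil 2\log_2\ln N\rceil,$$

$$\beta=\lceil q^{-(4\rho+3)}\rceil,\qquad z=(2\rho+2)\beta,\qquad s=2z,\qquad S=s^3 .$$

Then $\ln^2N\le2^\rho\le s$. Moreover, $S$ is nondecreasing in $N$, and $S=\exp(O((\ln\ln N)^2))$. A component is *large* if it has at least $s$ vertices, and *small* otherwise.

Let $H$ be a subgraph of $G$ with vertex set $U$, where $|U|>4CS$. For $X\subseteq U$, let $\partial X$ be the set of vertices outside $X$ with a neighbor in $X$, and let $\mathrm{vol}(X)$ be the sum of the degrees of the vertices of $X$. Both refer to $H$.

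A *sparse separation* of $H$ is a partition $(X,Z,Y)$ of $U$ such that $X$ and $Y$ are nonempty, no edge joins them, and

$$|Z|\le C\min\{|X|,|Y|,S\}.$$

A nonempty set $X$ is *thin* if $|X|\le S$ and $|\partial X|\le C|X|$. A thin set gives a sparse separation with $Z=\partial X$, because at least $S$ vertices remain for $Y$.

We generate the random subgraph in independent layers. Each vertex and each edge belongs to layer $0$ with probability $p/3$, to layer $*$ with probability $p/3$, and to each of the layers $1,\dots,R$ with probability $q$. One further layer raises the probability that $x$ belongs to some layer to exactly $p_x$. An element is active if it belongs to some layer.

Let $\tilde H_i$ be the subgraph obtained by using only layers $0,\dots,i$. Let $D$ be the union of the large components of $\tilde H_0$. For $T\subseteq U$, let $K(T)$ be the union of the components of $\tilde H_0$ that meet $T$. We call $T$ *unlucky* if

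$$|K(T)|\le \frac{p_0}{2}\,\bigl|T\cup K(T)\cup\partial K(T)\bigr| .$$

If $T$ is not unlucky, then $K(T)$ is nonempty and $|\partial K(T)|\le C|K(T)|$. If $T$ misses $D$, then $|K(T)|\le s|T|$. Hence

$$\text{if } |T|\le s^2 \text{ and } T\cap D=\emptyset, \text{ then } T \text{ is unlucky or } K(T) \text{ is thin.}\tag{1}$$

A *fan* is a list of distinct edges of $G$, each with a designated endpoint called its *tip*, such that the tips are distinct vertices of $U$. The edges need not belong to $H$. For a fan $F$, consider its first $\min\{|F|,s^2\}$ edges, and let $T(F)$ be the set of tips of those that lie in layer $*$.

LEMMA 2.1. *A fixed set $T$ is unlucky with probability $O(e^{-p_0|T|/8})$. For a fixed fan $F$, the set $T(F)$ is unlucky with probability $O(e^{-2\alpha\min\{|F|,s^2\}})$.*

*Proof.* Explore $K(T)$ by a graph search, and record one trial for each vertex of $T\cup K(T)\cup\partial K(T)$. First come the vertices of $T$, whose trial succeeds if the vertex is in layer $0$. Any other vertex is first reached along an edge from a vertex known to be in $K(T)$. Its trial succeeds if both the vertex and this edge are in layer $0$; neither has been examined before. Later edges to the same vertex are examined as needed, but are not counted as trials.

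Each trial succeeds with conditional probability at least $p_0$, and each success gives a different vertex of $K(T)$. If $T$ is unlucky, then for some $j\ge|T|$ the first $j$ trials contain at most $p_0j/2$ successes. By the Chernoff bound, this has probability at most $\sum_{j\ge|T|}e^{-p_0j/8}$.

The set $T(F)$ is independent of layer $0$, and $\mathbf E[e^{-p_0|T(F)|/8}]=e^{-2\alpha\min\{|F|,s^2\}}$. This gives the second statement. ∎

We now describe a randomized *search* for a sparse separation. Order the vertices once and for all, and use this order to make all choices. For a connected set $K$ of $H$, let $F(K)$ be a fan with one edge from $K$ to each vertex of $\partial K$, that vertex being the tip. For a present vertex $x$, let $K_x$ consist of the first $s$ vertices reached by breadth-first search from $x$ in $\tilde H$, or of the whole component if it is small. The *classes* at step $i$ are the nonempty intersections of $D$ with the components of $\tilde H_i$.

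The search is given $H$ and a family $\mathcal F$ of polynomially many fans. It draws the layers and performs the following tests. It stops as soon as a tested set is thin or a tested separation is sparse.

- **(a)** Test $K_x$ for every present vertex $x$.
- **(b)** Test $K(T(F))$ for every $F\in\mathcal F$, and for every fan of the form $F=F(K_x)$.
- **(c)** For every $0\le i<R$ with at least two classes, and every class $D_1$ at step $i$, let $D_2=D\setminus D_1$. Greedily choose a maximal family of vertex-disjoint paths of $H$ from $D_1$ to $D_2$, each with at most $2\rho+1$ edges. If there are at least $\beta$ paths, call the class *well linked*. Otherwise:
  - Let $Z$ be the set of vertices on the paths. For $j=1,2$, let $X_j$ be the set of vertices within distance $\rho$ of $D_j\setminus Z$ in $H-Z$. Let $L=U\setminus(X_1\cup X_2\cup Z)$, and test the separation $(X_1,Z\cup L,X_2)$.
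  - Let $L_0$ consist of the first $z$ vertices of $L$. For $t=0,\dots,\rho-1$, test $L_t$, and let $L_{t+1}$ consist of the first $2|L_t|$ vertices of $\partial L_t\setminus Z$.
  - Test $K(L_\rho)$.

Let us check that (c) is well defined. By maximality of the family, $X_1$ and $X_2$ are disjoint and no edge joins them. We have $|Z|\le z$ and $|D_j|\ge s$, so $|X_j|\ge z$. If the separation is not sparse, then $|Z\cup L|>Cz$, and so $|L|>z$. Next, $|L_t|=2^tz\le s^2$. If $L_t$ is not thin, then $|\partial L_t\setminus Z|>C|L_t|-z\ge2|L_t|$, as required.

The search takes polynomial time. Let $\mathcal N$ be the event that it finds nothing. We first bound the components that avoid $D$.

LEMMA 2.2. *Let $\mathcal B_x$ be the event that $\mathcal N$ occurs, $x$ is present, and the component of $x$ in $\tilde H$ misses $D$. On $\mathcal B_x$ we have $|\partial K_x|>C|K_x|$. Moreover,*

$$Pr[\mathcal B_x,\ |\partial K_x|=j]=O(e^{-\alpha j})\quad\text{for } j\le s^2,$$

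$$Pr[\mathcal B_x,\ |\partial K_x|>s^2]=O(N^{-11}).$$

*Proof.* The first statement follows from test (a). On $\mathcal B_x$ the set $T(F(K_x))$ misses $D$, since a tip in $D$ would be joined to $K_x$ by a present edge. By (1) and test (b), this set is unlucky.

We take a union bound over the possible values of $K_x$. There are at most $\binom{j+k}{k}$ connected sets $K\ni x$ with $|K|=k$ and $|\partial K|=j$ (see [8]). Indeed, such a set is determined by recording, for each new vertex met while searching $K$ from $x$, whether it lies in $K$. The number of candidates with $|\partial K|=j$ is therefore at most

$$\sum_{k\le j/C}\binom{2j}{k}\le(2eC)^{j/C}\le e^{\alpha j}.$$

For $j\le s^2$, Lemma 2.1 bounds the contribution of each candidate by $O(e^{-2\alpha j})$.

For $j>s^2$ there are at most $N^s$ candidates altogether, each contributing $O(e^{-2\alpha s^2})$. As $s\ge\ln^2N$, the total is $O(N^{-11})$. ∎

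LEMMA 2.3. *The probability that $\mathcal N$ occurs and $D$ meets two components of $\tilde H$ is $O(N^{-10})$.*

*Proof.* Suppose that $\mathcal N$ occurs and some class examined in (c) is not well linked. Each vertex of $L_\rho$ is within distance $\rho$ of $L_0$ in $H-Z$. Since $L_0$ misses $X_1\cup X_2$, the set $L_\rho$ misses $D$. By (1), it is unlucky.

But $L_\rho$ is determined by $Z$ and $L_0$. So it belongs to a fixed family of at most $(N+1)^{2z}$ sets, each of size $2^\rho z\ge z\ln^2N$. By Lemma 2.1, the probability that any of them is unlucky is $O(N^{-10})$.

It remains to consider well linked classes. Let $\Phi_i$ be the number of classes at step $i$, provided that this number is at least two and all classes at earlier steps were well linked. Otherwise let $\Phi_i=0$.

Condition on layers $0,\dots,i$. A well linked class has $\beta$ disjoint paths to other classes, each with at most $4\rho+3$ vertices and edges in total. One of them lies entirely in layer $i+1$ with probability at least $1-(1-q^{4\rho+3})^\beta\ge1/2$. In that case the class merges with another. The number of classes drops by at least half the number of classes that merge, so $\mathbf E[\Phi_{i+1}]\le\frac34\mathbf E[\Phi_i]$. Hence

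$$Pr[\Phi_R>0]\le N(3/4)^R\le N^{-10}.$$

Outside these two exceptional events, $\mathcal N$ implies that there is at most one class at step $R$. ∎

We call $H$ *robust* for $\mathcal F$ if it has no isolated vertex and $Pr[\mathcal N]\ge1-N^{-10}$. In particular, a graph with no sparse separation is robust for every $\mathcal F$.

THEOREM 2.1. *Let $H$ have more than $4CS$ vertices and be robust for $\mathcal F$. Then:*

*(i) With probability $1-O(N^{-10})$, the graph $\tilde H$ has at most one large component.*

*(ii) For a vertex $x$, let $V_x=\mathrm{vol}(K_x)$ if $x$ lies in a small component of $\tilde H$, and let $V_x=0$ otherwise. Then $\mathbf E[V_x^2]=O(1)$.*

*(iii) For $F\in\mathcal F$, the probability that no active edge of $F$ has its tip in a large component of $\tilde H$ is $O(e^{-2\alpha|F|}+N^{-10})$.*

*Proof.* (i) If $\mathcal N$ occurs and $x$ lies in a large component that misses $D$, then $|\partial K_x|>Cs$. By Lemma 2.2 this has probability $O(N^{-11})$ for each $x$. So with probability $1-O(N^{-10})$ every large component meets $D$, and Lemma 2.3 applies.

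(ii) A small component misses $D$. On $\mathcal B_x$, if $|\partial K_x|=j$, then $|K_x|\le j$ and $V_x\le2j^2$. In all cases $V_x\le N^2$. By Lemma 2.2,

$$\mathbf E[V_x^2]\le\sum_j4j^4\,O(e^{-\alpha j})+N^4\,O(N^{-10})=O(1).$$

(iii) On the event in question, $T(F)$ misses $D$. If $\mathcal N$ also occurs, then $T(F)$ is unlucky by (1). Apply Lemma 2.1, noting that $e^{-2\alpha s^2}=O(N^{-10})$. ∎

## 3 Algorithmic construction of a decomposition

A *decomposition* of $G$ is a rooted forest in which each edge of $G$ is *owned* by exactly one node. The leaves are called *blocks* and the other nodes *cores*. We identify a block with the graph formed by its edges and their endpoints.

For a core $P$, let $H_P$ be the graph formed by the edges owned by the proper descendants of $P$. Let $E_P$ consist of these edges together with those owned by $P$.

For an edge set $F$, a *star* of $F$ is a fan consisting of all edges of $F$ at some vertex $u$ that are lighter than some threshold. They are listed by increasing weight, and their tips are the endpoints other than $u$.

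THEOREM 3.1. *In randomized time polynomial in $n$, one can construct a decomposition of $G$ with $O(N)$ nodes such that:*

*(D1) Every block has at most $4CS$ vertices, and the numbers of vertices of the blocks sum to $O(N)$.*

*(D2) Every edge owned by a core $P$ has both endpoints in $H_P$ and is heavier than all edges of $H_P$.*

*(D3) With probability $1-e^{-\Omega(n)}$, every $H_P$ has more than $4CS$ vertices and is robust for the stars of $E_P$.*

*Proof.* To *test* a graph, we look for an isolated vertex, which is a thin set, and then run the search $n^{11}$ times. A graph that is not robust survives the test with probability at most $e^{-n}$.

The following procedure takes a graph $(U,F)$ and returns a forest. We start it on $G$.

- If $|U|\le4CS$, return one block owning $F$, or nothing if $F$ is empty.
- Otherwise, list $F$ as $e_1,e_2,\dots$ by decreasing weight. For $i=0,1,2,\dots$, test the graph $(U,F\setminus\{e_1,\dots,e_i\})$, using the stars of $F$ as the fans. Stop when a sparse separation $(X,Z,Y)$ is found. This happens at the latest when no edges remain.
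- Assign each remaining edge to one of the sets $X\cup Z$ and $Y\cup Z$ that contains both its endpoints. Recurse on the two resulting graphs.
- If $i\ge1$, add a block owning the single edge $e_i$.
- If $i\ge2$, create a core $P$ owning $e_1,\dots,e_{i-1}$. Its children are the roots produced in the preceding two steps.

Both recursive calls have fewer vertices, so the procedure terminates. When a core is created, $E_P=F$, and the graph $(U,F\setminus\{e_1,\dots,e_{i-1}\})$ has survived the test. It therefore has no isolated vertex and equals $H_P$. This proves (D2).

Define the cost of a call to be $|U|$ if it returns at once, and otherwise $2$ plus the costs of its two subcalls. The cost bounds both the number of calls and the total size of the blocks. We claim that a call with $u>4CS$ vertices costs at most $(C+3)(u-2CS)$.

Its subcalls have $u_1=|X|+|Z|$ and $u_2=|Y|+|Z|$ vertices, where $u_1+u_2\le u+CS$. Assume that $u_1\le u_2$ and use induction.

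- If $u_1>4CS$, the cost is at most $(C+3)(u-3CS)+2$.
- If $u_1\le4CS<u_2$, use $u_1+2\le(C+3)|X|$ and $u_2=u-|X|$.
- If $u_2\le4CS$, the cost is at most $u+CS+2\le2u\le4(u-2CS)$.

The claim follows in each case, and it gives (D1) and the bound on the number of nodes. The number of tests is polynomial, so a union bound gives (D3). ∎

## 4 The upper bound for graphs

Let $G$ still have $N$ vertices, and fix a decomposition from Theorem 3.1. We show how to obtain $MST(\tilde G)$ from the forests $MST(\tilde B)$ of the blocks $B$.

A vertex may occur in several blocks, and we keep a separate *copy* of it for each. There are $O(N)$ copies. For a node $P$ and a vertex $u$ occurring in its subtree, fix one copy $u_P$ of $u$ in that subtree.

For each core $P$ and each vertex $u$ of $H_P$, consider the children $P'$ in whose subtrees $u$ occurs. Join the copies $u_{P'}$ in a path by auxiliary edges, called the *links* of $P$. All the links together form a forest on the copies, so there are $O(N)$ of them.

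An edge $uv$ owned by $P$ is regarded as joining $u_P$ and $v_P$, and is entered in the *list* of each of these two copies. Every list is sorted by increasing weight. By (D2), it consists of consecutive segments belonging to ancestors of the copy's block, from the bottom up. We store a pointer from each segment to the next. With each end of a link of $P$ we store the child of $P$ that it lies under.

The query algorithm maintains a graph $\Gamma$ on the copies of present vertices. Initially $\Gamma$ has no edges, and no copy is *marked*. The cores $P$ are processed from the bottom up, each in two steps.

- **Connect.** Add to $\Gamma$ the links of $P$ for present vertices, the forests $MST(\tilde B)$ of its child blocks, and the edges kept at its child cores. If the part of $\Gamma$ below $P$ has two components that each contain copies of at least $s$ distinct vertices, abort. If it has exactly one such component, mark all copies in it.
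- **Scan.** Each unmarked copy of a present vertex reads the segment of its list that belongs to $P$, if there is one. It stops after the first present edge whose other end is marked. All present edges that were read are *kept*.

After an abort, we compute $MST(\tilde G)$ from scratch. Otherwise we output the minimum spanning forest of the union of the kept edges and the block forests. In both cases we use the algorithm of Karger, Klein and Tarjan [11], which is always correct and takes expected time linear in the size of its input.

LEMMA 4.1. *The algorithm always outputs $MST(\tilde G)$.*

*Proof.* Suppose there is no abort. We show by induction that, after the connect step at $P$, the components of $\Gamma$ below $P$ correspond to those of $\tilde H_P$. This implies that the marked copies below $P$ are exactly the copies of the vertices in the unique large component of $\tilde H_P$, if it has one.

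Assume the statement for $P$, and let $e$ be a present edge owned by $P$ that is not kept. Each end of $e$ is either marked, or joined to a marked copy by a kept edge lighter than $e$. By (D2), the ends of $e$ are then connected by lighter edges, each of which is kept or belongs to $\tilde H_P$.

This has two consequences. First, $e\notin MST(\tilde G)$. Second, the kept edges together with $\tilde H_P$ have the same components as all present edges of $E_P$. A block forest likewise has the same components as the present part of its block, and the links connect all copies of a vertex. The statement for a core therefore follows from the statement for its child cores.

Finally, an edge of $\tilde B$ outside $MST(\tilde B)$ is the heaviest edge of a cycle. Thus no edge of $MST(\tilde G)$ has been discarded. ∎

LEMMA 4.2. *If every $H_P$ is robust for the stars of $E_P$, then the algorithm takes $O(N)$ expected time, apart from the time to compute the block forests.*

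*Proof.* By Theorem 2.1(i), an abort has probability $O(N^{-9})$. It costs $O(N^2)$ expected time, so its contribution is negligible.

*Scan steps.* Consider a copy of $u$, and the $j$-th edge $e$ of its list, owned by $P$. Let $F$ be the star of the edges of $E_P$ at $u$ that are lighter than $e$. Then $|F|\ge j-1$.

Suppose that the copy reads $e$. Then no active edge of $F$ has its tip in a large component of $\tilde H_P$. Indeed, such an edge in $H_P$ would have caused the copy to be marked, and such an edge owned by $P$ would have stopped the scan. By Theorem 2.1(iii), the probability $\pi_j$ that the copy reads its $j$-th edge is $O(e^{-2\alpha j}+N^{-10})$. A list has fewer than $N$ entries, so for each copy

$$\sum_j\pi_j\le\sum_j\sqrt{\pi_j}=O(1).\tag{2}$$

In expectation, $O(N)$ edges are therefore read or kept. In particular, the final MST computation takes $O(N)$ expected time.

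We also have to find the copies that scan at $P$. Give each core a bucket, and initially put each copy of a present vertex in the bucket of the first core on its list. When a copy is taken from a bucket, it is dropped for good if it is marked. Otherwise it scans, and then moves to the bucket of the next core on its list, if any. Each such operation, except possibly the last one for each copy, is paid for by an edge read.

*Connect steps.* At a core $P$, represent all marked copies below a child core by a single temporary node. Attach each new edge with a marked end to the corresponding temporary node. No old edge of $\Gamma$ joins a marked copy to an unmarked one.

Now run a graph search from the temporary nodes and from the ends of the new edges. A component that is found is large exactly when it contains a temporary node or copies of $s$ distinct vertices. A component that is not reached is unchanged and small.

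The temporary nodes and new edges cost $O(N)$ in expectation over the whole run. An unmarked copy found in a large component becomes marked and is never searched again. The searches of large components thus take total time linear in the final size of $\Gamma$, whose expectation is $O(N)$.

Searching the part of $\Gamma$ that corresponds to a small component $K$ of $\tilde H_P$ costs $O(\mathrm{vol}(K))$. To see this, note that each copy is incident with an edge of its own block, so this part has at most $\mathrm{vol}(K)$ copies. It has fewer links than copies, and its other edges are edges of $H_P$. We charge this cost to a new edge in the component.

If that edge is a link or belongs to a block forest, then the component contains an end of a link of $P$, or a copy in a child block of $P$. Over all cores, there are $O(N)$ such pairs of a core and a copy, and they are fixed in advance. Each is charged $O(1)$ in expectation, by Theorem 2.1(ii).

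Otherwise the new edge was kept at a child of $P$, say as the $j$-th edge on the list of a copy of $u$. By the Cauchy–Schwarz inequality, its expected charge is $O\bigl(\sqrt{\pi_j\,\mathbf E[V_u^2]}\bigr)=O(\sqrt{\pi_j})$, where $V_u$ refers to $H_P$. By (2), these charges sum to $O(N)$. ∎

We now return to the input graph.

THEOREM 4.1. *Fix $p\in(0,1)$. Let $G$ be a weighted simple graph with $n$ vertices and $m$ edges, whose vertices and edges are active independently with given probabilities in $[p,1]$. A randomized polynomial-time algorithm builds a data structure of $O(m+n)$ words, from which a query algorithm computes $MST(\tilde G)$ without error. With probability $1-e^{-\Omega(n)}$ over the preprocessing, the expected query time is $O(n)$.*

*Proof.* We may assume that $n$ is large. Apply Theorem 3.1 to $G$. The blocks have $\exp(O((\ln\ln n)^2))$ vertices. Apply the theorem again to each block with at least three vertices, taking $N$ to be its number of vertices. The final blocks have total size $O(n)$, and each has at most

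$$\exp(O((\ln\ln\ln n)^2))\le(\ln n)^{1/3}$$

vertices.

A final block with $t$ vertices is solved by the following decision tree. First probe all its vertices. Then repeatedly probe the lightest unprobed edge that joins present vertices in different current components, and add it to the forest if it is active. This is Kruskal's algorithm. Each edge probe succeeds with conditional probability at least $p$, and there are fewer than $t$ successes. The expected number of probes is therefore at most $t+t/p$. Once the tree is stored, each step takes constant time.

The tree has $2^{O(t^2)}$ nodes. It depends only on the graph and the order of its edges, for which there are $2^{O(t^2\log t)}$ possibilities after numbering the vertices $1,\dots,t$. All the trees together thus take $n^{o(1)}$ space and preprocessing time. The rest of the structure stores each edge $O(1)$ times, together with $O(n)$ copies, links and nodes.

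To answer a query, first solve the final blocks. Then apply the algorithm above to each block that was decomposed a second time, and lastly to $G$. Lemma 4.1 gives correctness, and does not use robustness. If all cores are robust, then by Lemma 4.2 and (D1) each of the three stages takes $O(n)$ expected time. ∎

For fixed $p$ and $c$, Theorems 3.1 and 4.2 of [9] find with high probability a set of $O(n\log n)$ edges that contains $MST(\tilde G)$ with probability $1-O(n^{-c})$, in the vertex case and the edge case respectively. Applying Theorem 4.1 to this set gives the following.

COROLLARY 4.1. *In the vertex case and in the edge case, with $p$ and $c$ fixed, $O(n\log n)$ words suffice to compute $MST(\tilde G)$ in $O(n)$ expected time with error probability $O(n^{-c})$.*

## 5 The upper bound for matroids

In the last two sections we count only probes. A strategy with $r$ *rounds* chooses $r$ sets of elements in succession, and learns which elements of each set are active before choosing the next.

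Consider a matroid of rank $n$ on a ground set $E$ with distinct weights. Let $MB(X)$ be the minimum-weight basis of $X\subseteq E$. Let $X(p)$ be the random subset that contains each element of $X$ independently with probability $p$. We use the boosting lemma of Goemans and Vondrák [9, Lemma 2.3]: if a family $\mathcal A$ is closed under taking subsets, $k$ is a positive integer and $1-p=(1-p')^k$, then

$$Pr[X(p')\in\mathcal A]\ge Pr[X(p)\in\mathcal A]^{1/k}.$$

The next lemma is their counting argument, with the rank replaced by the expected number of basis elements not yet found.

LEMMA 5.1. *Let $I$ and $E'$ be disjoint subsets of $E$, and let $\nu=\mathbf E|MB(I\cup E'(p))\setminus I|$. For every integer $k\ge1$ there is a set $Q\subseteq E'$ with $|Q|\le ek\nu/p$ such that*

$$\mathbf E|MB(I\cup E'(p))\setminus(I\cup Q)|=O(\nu e^{-k/2}).$$

*Proof.* For $X\subseteq E'$, let

$$g(X)=|MB(I\cup X)\setminus I|=\mathrm{rank}(I\cup X)-|MB(I\cup X)\cap I|.$$

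As $X$ grows, the rank cannot decrease, and elements of $I$ can only leave the basis. So $g$ is nondecreasing.

For $x\in E'$, let $\sigma_p(x)=Pr[x\in MB(I\cup E'(p)\cup\{x\})]$. This event is closed under taking subsets. Let $Q_j=\{x\in E':\sigma_p(x)\ge e^{-j}\}$. If $1-p=(1-p')^j$, then $p/j\le p'\le p$, and the boosting lemma gives

$$|Q_j|\,p'/e\le\mathbf E[g(E'(p'))]\le\nu .$$

Thus $|Q_j|\le ej\nu/p$. For $Q=Q_k$, the expectation in the statement equals

$$\sum_{x\in E'\setminus Q}p\,\sigma_p(x)\le\sum_{j\ge k}p\,|Q_{j+1}|\,e^{-j}=O(\nu e^{-k/2}).\qquad ∎$$

THEOREM 5.1. *Fix $p\in(0,1)$, $c>0$ and an integer $r\ge1$. For every weighted matroid of rank $n$, there is a strategy with $r$ rounds that makes $O(n\ln^{(r)}n)$ probes in expectation and finds $MB(E(p))$ with probability $1-O(n^{-c})$.*

*Proof.* In round $i$, let $I$ be the set of active elements found so far, and let $E'$ be the set of unprobed elements. Probe the set given by Lemma 5.1 with

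$$k_i=\lceil2(c+1)\ln^{(r+1-i)}n\rceil .$$

Let $\nu_i$ be the conditional expected number of unprobed elements of $MB(E(p))$ after round $i$. Always $\nu_i\le n$, so the lemma gives

$$\mathbf E[\nu_i]=O\bigl(n/(\ln^{(r-i)}n)^{c+1}\bigr)\qquad(1\le i\le r),$$

where $\ln^{(0)}n=n$. The first round makes $O(n\ln^{(r)}n)$ probes. For $1\le i<r$, round $i+1$ makes $O(k_{i+1}\mathbf E[\nu_i])=O(n)$ probes in expectation.

At the end, output the minimum-weight basis of the active elements found. This is correct unless an element of $MB(E(p))$ remains unprobed, which has probability at most $\mathbf E[\nu_r]=O(n^{-c})$. ∎

## 6 Lower bounds

Theorem 4.1 is optimal already for a path, whose random subgraph has $\Omega(n)$ edges in expectation. We show that Theorem 5.1 is optimal as well, even for graphs.

THEOREM 6.1. *Fix $p\in(0,1)$ and an integer $r\ge1$. Consider the edge case on $K_{n,n}$, with any distinct weights. A strategy with $r$ rounds that outputs the minimum spanning forest with probability at least $2/3$ makes $\Omega(n\ln^{(r)}n)$ probes in expectation.*

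*Proof.* Let $b=1/(1-p)$ and $k=\ln^{(r)}n/(8\ln b)$. We show that a deterministic strategy limited to $kn$ probes succeeds with probability $o(1)$. By averaging and Markov's inequality, any strategy with at most $kn/3$ expected probes then succeeds with probability at most $1/3+o(1)$.

Define $x_0=1$ and $x_{i+1}=4x_ib^{2kx_i}$. For large $n$ we have

$$x_i\le(\ln^{(r-i)}n)^{1/2}\qquad(1\le i\le r).$$

Indeed, $x_1=4(\ln^{(r-1)}n)^{1/4}$. If the bound holds for some $1\le i<r$, then $kx_i=o(\ln^{(r-i)}n)$, and so $x_{i+1}=(\ln^{(r-i-1)}n)^{o(1)}$.

Let $A_0$ be one side of the graph. Let $A_{i+1}$ consist of the vertices of $A_i$ at which at most $2kx_i$ edges are probed in round $i+1$, all of them inactive.

Suppose that $|A_i|\ge n/x_i$. Then at least $n/(2x_i)$ vertices of $A_i$ receive at most $2kx_i$ probes in round $i+1$. They enter $A_{i+1}$ independently, each with probability at least $b^{-2kx_i}$. The conditional expectation of $|A_{i+1}|$ is thus at least $2n/x_{i+1}\ge2\sqrt n$. By the Chernoff bound, $|A_{i+1}|\ge n/x_{i+1}$ with probability $1-o(1)$. Hence $|A_r|\ge\sqrt n$ with probability $1-o(1)$.

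At each vertex of $A_r$, only $O(\ln n)$ edges have been probed, and all were inactive. The lightest unprobed edge at this vertex therefore belongs to the minimum spanning forest if and only if it is active. These edges are distinct, and their states are independent of everything the strategy has seen. Its output is right about all of them with probability at most $\max\{p,1-p\}^{\sqrt n}=o(1)$. ∎
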